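# Gaussian Universal Features from a Single Rotation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Wornell, and Zheng showed that the leading canonical variates of a Gaussian vector pair are the best linear features for estimating an attribute drawn from a rotation-invariant ensemble. Their proof evaluates the average error by a random matrix identity, and then optimizes it by Ky Fan's maximum principle. We give a proof that never evaluates the average. After one fixed rotation of the attributes, the canonical variates do at least as well as a given competitor on every attribute separately. The proof uses only the singular value decomposition (SVD) and a dimension count. It also gives stochastic dominance, and extends to arbitrary attributes and losses.**

## I. Introduction

Features often have to be extracted from data before anyone knows what will be inferred from them. When all tasks are regarded as equally likely, which $k$ features should be kept?

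For jointly Gaussian $X\in\mathbb R^{K_X}$ and $Y\in\mathbb R^{K_Y}$, Huang, Wornell, and Zheng [1] model the task as the estimation of a latent attribute $U$ in the Gauss-Markov chain

$$U\leftrightarrow X\leftrightarrow Y\leftrightarrow V \tag{1}$$

from $k$ linear features of $Y$, or symmetrically of $V$ from features of $X$. Their main theorem [1, Theorem 1] states that the first $k$ canonical variates minimize the mean-square error (MSE) averaged over a rotation-invariant ensemble (RIE) of attributes. A multi-objective version appears in [2, Proposition 81].

The arguments known to us first average and then optimize. In [1], these steps are supplied by two quoted results: a second-moment identity for spherically symmetric matrices, and Ky Fan's maximum principle [3]. The recent finite-alphabet extension of Tang and Han [4] likewise uses an approximate form of the moment identity.

Our contribution is to compare features before averaging. In Section III we show that for each competing feature there is a single rotation that matches every attribute with an equally likely one, on which the canonical variates do at least as well. Section III-A contains the whole proof, which uses neither quoted result. The remaining sections give consequences: Section IV treats general attributes and losses, and Section V recovers the other feature selection results of [1].

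## II. Gaussian Attribute Framework

All Gaussian vectors have zero mean, and the covariances $\mathbf\Lambda_X,\mathbf\Lambda_Y$ are positive definite. Let $\tilde X=\mathbf\Lambda_X^{-1/2}X$ and $\tilde Y=\mathbf\Lambda_Y^{-1/2}Y$. The canonical dependence matrix and its SVD are

$$\mathbf B\triangleq\mathbb E\big[\tilde Y\tilde X^{\mathrm T}\big]=\sum_{i=1}^K\sigma_i\,\boldsymbol\psi_i^Y(\boldsymbol\psi_i^X)^{\mathrm T},\qquad \sigma_1\ge\dots\ge\sigma_K\ge0, \tag{2}$$

where $K=\min\{K_X,K_Y\}$. Fix $1\le k\le K$, and let $\mathbf\Psi^X_{(k)}$ and $\mathbf\Psi^Y_{(k)}$ have the first $k$ of the $\boldsymbol\psi^X_i$ and $\boldsymbol\psi^Y_i$ as columns. We write $\sigma_i(\mathbf A)$ for the $i$th largest singular value of $\mathbf A$, and $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm s}$ for the Frobenius and spectral norms.

A *feature* is a statistic

$$T=\mathbf\Xi^{\mathrm T}\tilde Y,\qquad \mathbf\Xi\in\mathbb R^{K_Y\times k},\quad \mathbf\Xi^{\mathrm T}\mathbf\Xi=\mathbf I. \tag{3}$$

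Every $k$-dimensional linear statistic of $Y$ is a function of such a feature, so the normalization loses nothing. The choice $\mathbf\Xi=\mathbf\Psi^Y_{(k)}$ gives the canonical variates [5], namely $T_*=\mathbf g^*(Y)$ with $g_i^*(Y)=(\boldsymbol\psi_i^Y)^{\mathrm T}\tilde Y$.

An *attribute* is a Gaussian vector $U=\mathbf\Lambda_U^{1/2}\tilde U\in\mathbb R^k$ in (1), where $\tilde U\sim\mathtt N(\mathbf 0,\mathbf I)$ and $\tilde X=\epsilon\,\mathbf\Phi\tilde U+\nu$ with $\nu$ independent of $\tilde U$. For a given $\mathbf\Lambda_U$, we describe it by

$$\mathbf C\triangleq\mathbb E\big[\tilde XU^{\mathrm T}\big]=\epsilon\,\mathbf\Phi\mathbf\Lambda_U^{1/2}.$$

By (1) we have $\mathbb E[\tilde Y\mid X,U]=\mathbf B\tilde X$, so $\mathbb E[TU^{\mathrm T}]=\mathbf\Xi^{\mathrm T}\mathbf B\mathbf C$. Since $T$ has identity covariance, $\mathbb E[U\mid T]=(\mathbf\Xi^{\mathrm T}\mathbf B\mathbf C)^{\mathrm T}T$. The MSE of this estimate is

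$$\operatorname{mse}(T,\mathbf C)=\operatorname{tr}\mathbf\Lambda_U-\big\|\mathbf\Xi^{\mathrm T}\mathbf B\mathbf C\big\|_{\mathrm F}^2, \tag{4}$$

which is [1, (14)]. It lies in $[0,\operatorname{tr}\mathbf\Lambda_U]$, so its averages are finite.

**Definition 1** ([1, Definition 2])**.** An RIE is a prior on attributes under which $\mathbf Q\mathbf\Phi\overset{\mathrm d}{=}\mathbf\Phi$, and hence $\mathbf Q\mathbf C\overset{\mathrm d}{=}\mathbf C$, for every fixed orthogonal matrix $\mathbf Q$.

The weak dependence bound $\|\mathbf\Phi\|_{\mathrm F}^2\le(K_X+k)/2$ is also imposed in [1]. We will not need it.

## III. Universal Feature Selection by Rotation

### A. Optimum Features

We begin with the classical fact that a contraction cannot increase any singular value. Its proof is the usual Courant-Fischer dimension count (see, e.g., [6, Chapter 4]). Rao [7] applied inequalities of this kind to canonical variates.

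**Lemma 1.** *Let $\mathbf A$ be $p\times n$ and let $\mathbf M$ be $p\times k$, with $k\le\min\{p,n\}$ and $\|\mathbf M\|_{\mathrm s}\le1$. Then $\sigma_i(\mathbf M^{\mathrm T}\mathbf A)\le\sigma_i(\mathbf A)$ for $i=1,\dots,k$.*

*Proof.* The first $i$ right singular vectors of $\mathbf M^{\mathrm T}\mathbf A$ span an $i$-dimensional space. This space contains a unit vector $x$ orthogonal to the first $i-1$ right singular vectors of $\mathbf A$. The two SVDs give the outer inequalities in

$$\sigma_i(\mathbf M^{\mathrm T}\mathbf A)\le\|\mathbf M^{\mathrm T}\mathbf Ax\|\le\|\mathbf Ax\|\le\sigma_i(\mathbf A). \tag{5}$$

□

The second assertion of the next theorem is [1, Theorem 1].

**Theorem 1.** *For every feature $T$ there is an orthogonal matrix $\mathbf Q$ such that*

$$\operatorname{mse}(T_*,\mathbf Q\mathbf C)\le\operatorname{mse}(T,\mathbf C)\quad\text{for all }\mathbf C. \tag{6}$$

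*Consequently, $T_*=\mathbf g^*(Y)$ minimizes the averaged MSE over every RIE.*

*Proof.* Take an SVD

$$\mathbf\Xi^{\mathrm T}\mathbf B=\sum_{i=1}^k\tau_i\,\mathbf a_i\mathbf b_i^{\mathrm T},\qquad \tau_1\ge\dots\ge\tau_k\ge0. \tag{7}$$

The $\mathbf b_i$ are orthonormal, so some orthogonal $\mathbf Q$ satisfies $\mathbf Q\mathbf b_i=\boldsymbol\psi_i^X$ for $i\le k$. Since $\tau_i\le\sigma_i$ by Lemma 1, every $\mathbf C$ satisfies

$$\big\|\mathbf\Xi^{\mathrm T}\mathbf B\mathbf C\big\|_{\mathrm F}^2=\sum_{i=1}^k\tau_i^2\big\|\mathbf b_i^{\mathrm T}\mathbf C\big\|^2\le\sum_{i=1}^k\sigma_i^2\big\|(\boldsymbol\psi_i^X)^{\mathrm T}\mathbf Q\mathbf C\big\|^2=\big\|(\mathbf\Psi^Y_{(k)})^{\mathrm T}\mathbf B\mathbf Q\mathbf C\big\|_{\mathrm F}^2. \tag{8}$$

By (4), this is (6). As $\mathbf Q$ does not depend on $\mathbf C$, under an RIE we have $\mathbf Q\mathbf C\overset{\mathrm d}{=}\mathbf C$, and so

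$$\mathbb E\operatorname{mse}(T_*,\mathbf C)=\mathbb E\operatorname{mse}(T_*,\mathbf Q\mathbf C)\le\mathbb E\operatorname{mse}(T,\mathbf C).$$

□

Replacing $\mathbf B$ by $\mathbf B^{\mathrm T}$ shows that $\mathbf f^*(X)=(\mathbf\Psi^X_{(k)})^{\mathrm T}\tilde X$ is optimal for estimating $V$. Moreover, (6) orders the entire distributions of the errors. Under any RIE,

$$\mathbb P\{\operatorname{mse}(T_*,\mathbf C)>t\}\le\mathbb P\{\operatorname{mse}(T,\mathbf C)>t\}\quad\text{for all }t. \tag{9}$$

Thus $T_*$ also minimizes every quantile of the MSE.

### B. Comparison with the Averaging Proof

When its quoted lemmas are written out, the shortest form we know of the proof in [1] has two stages.

1. *Averaging.* One shows that $\mathbb E[\mathbf C\mathbf C^{\mathrm T}]$ commutes with every orthogonal matrix, and deduces that it is a multiple of the identity. Passing the expectation through a trace then reduces the problem to maximizing $\|\mathbf\Xi^{\mathrm T}\mathbf B\|_{\mathrm F}^2$.
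2. *Optimizing.* One proves Ky Fan's principle. This can be done by writing the objective as $\sum_i\sigma_i^2p_i$ with $p_i=\|\mathbf\Xi^{\mathrm T}\boldsymbol\psi_i^Y\|^2$, verifying that $0\le p_i\le1$ and $\sum_ip_i\le k$, and solving the resulting linear program. Alternatively, one proves the inequalities $\tau_i^2\le\sigma_i^2$ and adds them.

The proof above has no moment calculation and no trace optimization. It keeps the inequalities $\tau_i\le\sigma_i$ separate, so they can be combined with the weights $\|\mathbf b_i^{\mathrm T}\mathbf C\|^2$ of any one attribute. The first stage serves only to make these weights equal on average, and so it can be dropped.

What remains of the second stage is the single line (5). Some spectral comparison is unavoidable, because by (10) below the theorem implies Ky Fan's principle. The ensemble enters only through Definition 1, whereas the identity [1, Lemma 3] also assumes invariance of $\mathbf\Phi$ under right multiplication.

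The devices used here are familiar in other settings. A fixed rotation is absorbed into an invariant random matrix in Telatar's analysis of fading channels [8], and matrix orderings are combined with group symmetry in experimental design [9]. We claim only the comparison (6) and its use for universal feature selection.

### C. The Minimum and the Minimizers

The value of the average is not needed for optimality, but it can be read from (8), together with the cases of equality.

**Corollary 1.** *Given an RIE, let $c=\mathbb E\|\mathbf C\|_{\mathrm F}^2/K_X$. The minimum averaged MSE is $\operatorname{tr}\mathbf\Lambda_U-c\sum_{i=1}^k\sigma_i^2$. If $c>0$, a feature attains it if and only if the column space of $\mathbf\Xi$ is spanned by orthonormal eigenvectors of $\mathbf B\mathbf B^{\mathrm T}$ with eigenvalues $\sigma_1^2,\dots,\sigma_k^2$.*

*Proof.* By invariance, $\mathbb E\|\mathbf b^{\mathrm T}\mathbf C\|^2$ is the same for all unit vectors $\mathbf b$. Summing over an orthonormal basis shows that it equals $c$. Hence

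$$\mathbb E\operatorname{mse}(T,\mathbf C)=\operatorname{tr}\mathbf\Lambda_U-c\sum_{i=1}^k\tau_i^2=\operatorname{tr}\mathbf\Lambda_U-c\,\big\|\mathbf\Xi^{\mathrm T}\mathbf B\big\|_{\mathrm F}^2. \tag{10}$$

This gives the minimum, and shows that the stated features attain it.

Conversely, if $c>0$ and $T$ is optimal, then $\tau_i=\sigma_i$ for all $i\le k$. The vectors $\boldsymbol\xi_i=\mathbf\Xi\mathbf a_i$ form an orthonormal basis of the column space, with $\|\mathbf B^{\mathrm T}\boldsymbol\xi_i\|=\sigma_i$. Suppose inductively that $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{i-1}$ are eigenvectors for $\sigma_1^2,\dots,\sigma_{i-1}^2$. On their orthogonal complement, $\sigma_i^2\mathbf I-\mathbf B\mathbf B^{\mathrm T}$ is positive semidefinite, and its quadratic form vanishes at $\boldsymbol\xi_i$. Therefore $\mathbf B\mathbf B^{\mathrm T}\boldsymbol\xi_i=\sigma_i^2\boldsymbol\xi_i$. □

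The constant displayed in [1, (15)] corresponds to the case in which $\mathbf\Phi$ is also right-invariant and $\|\mathbf\Phi\|_{\mathrm F}^2=(K_X+k)/2$. Then $\mathbb E\|\mathbf\Phi w\|^2=(K_X+k)/(2k)$ for every unit vector $w$. Summing over an eigenbasis of $\mathbf\Lambda_U$, with the eigenvalues as weights, gives

$$c=\frac{\epsilon^2}{2}\Big(\frac1k+\frac1{K_X}\Big)\operatorname{tr}\mathbf\Lambda_U,$$

and (10) becomes that formula.

## IV. Arbitrary Attributes and Losses

The comparison (6) has an operational meaning: up to a rotation of $\tilde X$, every feature can be simulated by adding noise to $T_*$. This is a comparison of experiments in the sense of Blackwell [10], whose linear Gaussian case was characterized by Hansen and Torgersen [11].

Let $U$ now be generated from $\tilde X$ by any channel $W$, with $U\leftrightarrow X\leftrightarrow Y$. For a nonnegative loss $\ell$, let $R(T,W)$ be the infimum of $\mathbb E\,\ell(U,\delta(T))$ over all decision rules $\delta$, possibly randomized. Define the rotated channel $W^{\mathbf Q}(\cdot|x)=W(\cdot|\mathbf Q^{\mathrm T}x)$.

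**Theorem 2.** *For every feature $T$, the matrix $\mathbf Q$ constructed in Theorem 1 satisfies $R(T_*,W^{\mathbf Q})\le R(T,W)$ for all $W$ and $\ell$.*

*Proof.* In (7), write $\tau_i=r_i\sigma_i$ with $r_i\in[0,1]$. Let $N\sim\mathtt N(\mathbf 0,\mathbf I)$ be independent of everything else, and set

$$X'=\mathbf Q^{\mathrm T}\tilde X,\qquad T'=\sum_{i=1}^k\mathbf a_i\Big(r_i\,g_i^*(Y)+\sqrt{1-r_i^2}\,N_i\Big).$$

These vectors are jointly Gaussian, each has identity covariance, and

$$\mathbb E\big[T'X'^{\mathrm T}\big]=\sum_{i=1}^kr_i\sigma_i\,\mathbf a_i(\boldsymbol\psi_i^X)^{\mathrm T}\mathbf Q=\mathbf\Xi^{\mathrm T}\mathbf B=\mathbb E\big[T\tilde X^{\mathrm T}\big].$$

Thus $(X',T')\overset{\mathrm d}{=}(\tilde X,T)$. The attribute $U'$ of $W^{\mathbf Q}$ is obtained by passing $X'$ through $W$, so $(U',T')\overset{\mathrm d}{=}(U,T)$. For any rule $\delta$, then, $\delta(T')$ is a randomized rule based on $T_*$ whose expected loss for $U'$ equals that of $\delta(T)$ for $U$. □

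Hence $T_*$ minimizes the average risk among linear features under any prior for which the risks are measurable and $W^{\mathbf Q}\overset{\mathrm d}{=}W$ for all orthogonal $\mathbf Q$. One instance is the probability of error in predicting $\operatorname{sgn}(w^{\mathrm T}\tilde X)$, with $w$ uniform on the sphere and revealed after the features are chosen.

Conclusions such as (9) cannot be obtained from the second moments of the ensemble alone.

**Example 1.** *Let $K_X=K_Y=2$, $k=1$, $\mathbf\Lambda_U=1$, $0<\epsilon<1$, and $\mathbf B=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. Let $\mathbf C$ be $(\epsilon,0)^{\mathrm T}$ or $(0,\epsilon)^{\mathrm T}$ with equal probability. This prior has the same second moments as the RIE that is uniform on the circle of radius $\epsilon$. However, $T_*=\tilde Y_1$ has MSE equal to $1$ with probability $1/2$, while $(\tilde Y_1+\tilde Y_2)/\sqrt2$ always has MSE at most $1-\epsilon^2\sigma_2^2/2$. So (9) fails for this prior.*

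## V. Connection to the Other Formulations

Lemma 1 also explains why the other problems in [1, Section III] have the same solution. Let $\mathbf M\in\mathbb R^{K_Y\times k}$ and $\mathbf N\in\mathbb R^{K_X\times k}$ have spectral norm at most $1$. Applying the lemma to $\mathbf B\mathbf N$ and to $\mathbf B^{\mathrm T}$ gives

$$\sigma_i(\mathbf M^{\mathrm T}\mathbf B\mathbf N)\le\sigma_i(\mathbf B\mathbf N)\le\sigma_i,\qquad i=1,\dots,k. \tag{11}$$

All of these are equalities at $\mathbf M=\mathbf\Psi^Y_{(k)}$ and $\mathbf N=\mathbf\Psi^X_{(k)}$. This one choice therefore maximizes every increasing function of the singular values.

*Cooperative game:* Suppose $\|\mathbf\Lambda_U\|_{\mathrm s}\le1$ and $\|\mathbf\Phi\|_{\mathrm s}\le\gamma$, where $\epsilon\gamma\le1$. By (4) and (11), the reduction in MSE is at most $\epsilon^2\gamma^2\sum_{i=1}^k\sigma_i^2$. Equality holds at $\mathbf\Lambda_U=\mathbf I$, $\mathbf\Phi=\gamma\mathbf\Psi^X_{(k)}$, and $T=T_*$. With $\gamma^2=(K_X+k)/(2k)$, this is [1, Theorem 2]. Here we have read the Frobenius norm printed in [1, (20)] as a spectral norm and restored the factor $\gamma$, so that the bound [1, (21)] is attained.

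*Information bottleneck and joint dependency:* The constraints in [1, Theorems 3 and 4] require that $\mathbf\Lambda_U=\mathbf I$, that the $U_i$ be conditionally independent given $X$, and that $I(X;U_i)\le\epsilon^2/2$, and likewise for $V$.

For a Gaussian pair with identity covariances, the mutual information is $-\frac12\sum_i\ln(1-s_i^2)$, where the $s_i$ are the singular values of the cross-covariance. Also, the covariance of $U$ given $X$ is $\mathbf I-\mathbf C^{\mathrm T}\mathbf C$. The constraints thus say that $\mathbf C$ has orthogonal columns of length at most $\rho\triangleq(1-e^{-\epsilon^2})^{1/2}$, and that the same holds for $\mathbf D=\mathbb E[\tilde YV^{\mathrm T}]$. Since $\mathbb E[\tilde YU^{\mathrm T}]=\mathbf B\mathbf C$ and $\mathbb E[VU^{\mathrm T}]=\mathbf D^{\mathrm T}\mathbf B\mathbf C$, (11) yields

$$I(Y;U)\le-\frac12\sum_{i=1}^k\ln(1-\rho^2\sigma_i^2),\qquad I(U;V)\le-\frac12\sum_{i=1}^k\ln(1-\rho^4\sigma_i^2),$$

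with equality at $\mathbf C=\rho\mathbf\Psi^X_{(k)}$ and $\mathbf D=\rho\mathbf\Psi^Y_{(k)}$. Because $\rho/\epsilon\to1$ as $\epsilon\to0$, the two theorems follow.

The common information result [1, Theorem 5] concerns a factorization of all of $\mathbf B$ rather than a choice of $k$ features, and we do not revisit it.
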